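\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bfseries Delegation without Priors:\\
A Short Proof by an Explicit Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal who knows only that the state lies in $[0,1]$ delegates a
decision to an informed agent. Losses are quadratic, and the agent has a
known constant bias $b\in(0,1)$. \citet{he2026} show that a lottery over
sets consisting of a fixed default and at most one higher interval
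minimizes worst-case regret among all stochastic incentive-compatible
mechanisms. We give a short, self-contained proof of their theorem. An
optimal lottery is written down from two independent draws: a floor,
obtained from a stopped product of uniform random numbers, and a cutoff
state. The floor makes the expected action equal to the state plus a
constant, and the cutoff then equalizes regret. One differential
inequality gives the matching lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that relies on a better-informed manager must decide which
actions to leave open to him. If it cannot attach probabilities to the
situations he may face, it can judge a policy by its largest expected loss
over those situations. \citet{he2026} solve this problem for quadratic
losses, states in $[0,1]$, and a constant upward bias $b\in(0,1)$. The
principal should always permit one low action, forbid the actions just
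above it, and draw at random an interval of higher actions to permit as
well. No stochastic incentive-compatible mechanism does better.

The hard part of their proof is to produce the random interval. They first
find the optimal mean and variance of the action and certify them with a
least favorable prior. They then define the distribution of the interval's
floor by a delay differential equation, stopped when its density reaches
zero. A ceiling distribution is fitted in three pieces, a separate argument
shows that the total mass is below one, and the two distributions are
coupled by quantiles. Finally, the induced moments are differentiated and
compared with their targets.

This paper proves the same theorem without these steps. The idea is to give
the floor an easier job. We ask only that, when there is no ceiling, the
expected action equal \emph{the state plus a constant}. Such a floor can be
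drawn directly. Multiply independent uniform random numbers, stopping at
the first one that is at most $1/2$, and make the gap above the default
inversely proportional to the product. Conditioning on the first factor
proves that this works. Since we define a random variable, there is no
density whose sign or total mass needs checking.

The ceiling comes from a second, independent draw. The principal picks a
cutoff state and forbids every action above the one that the agent would
choose there. The ceiling of any remaining interval is automatically at or
above its floor, and the expected action is the default plus the expected
minimum of the state and the cutoff. Computing regret then amounts to
integrating an exponential.

For the lower bound we follow the agent's expected loss. If the principal's
regret is small everywhere, this loss starts out positive and grows
exponentially with the state. Yet the agent whose ideal action is $1$ can
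lose no more than the principal does in state $1$. Comparing these two
facts gives the exact minimax value.

\paragraph{Related Literature.}
The delegation problem goes back to \citet{holmstrom1984};
\citet{melumad1991} and \citet{alonso2008} are among the standard
treatments with a prior. Our Lemma~\ref{lem:envelope} is the usual envelope
condition for stochastic mechanisms \citep{goltsman2009,kovac2009}, and we
include its proof.

Theorem~\ref{thm:main} is due to \citet{he2026}. Their paper subsumes
\citet{mcgovern2026}, who find the optimal stochastic mechanism by a
saddle-point argument. Both papers point out that type $1-b$ and the
principal in state $1$ rank lotteries alike, and our integrating factor is
proportional to the density of their least favorable prior on $(0,1-b)$.
Our lower bound is thus a condensed form of their duality argument, in which
the prior need not be constructed. Both papers also treat state-dependent
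bias, which we do not. For that case \citet[Appendix~D]{he2026} give a
second implementation, as a weak limit of lotteries over finite sets. It
does not establish the single-interval form that the theorem asserts.

Our construction has two close antecedents. \citet{jia2026} shows that a
random cap is optimal when the mean of the state is known and exceeds the
bias, and represents concave mean actions as mixtures of caps. Our cutoff
has the same exponential form as Jia's cap, including the atom of $1/2$ at
the top. Second, our equation~\eqref{eq:firststep} is the constant-slope
version of an integral identity that \citet[Appendix~B]{he2026} use to bound
the mass of their floor distribution. What we add is that this version is
all one needs once the cutoff is drawn independently, and that it is the
first-step equation of an explicit random variable.

The probabilistic device is classical. After taking logarithms, our stopped
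product describes the wait for a long gap in a Poisson process; see, for
example, \citet{vanleeuwaarden2010}. Products of uniform variables also
give a probabilistic solution of Dickman's delay equation
\citep{chamayou1973}. The proofs below invoke no result from any of these
papers.

\paragraph{Organization.}
Section~\ref{sec:model} describes the model. Section~\ref{sec:optimal}
states the theorem, the lower bound, and the construction, and
Section~\ref{sec:conclusion} concludes. The two appendices contain all
proofs.

\section{Model}\label{sec:model}

The model is that of \citet{he2026}.

\paragraph{Environment.}
Only the agent observes the state $\theta\in[0,1]$. An action $a\in\R$ costs
the principal $(a-\theta)^2$ and the agent $(a-\theta-b)^2$, where the bias
$b\in(0,1)$ is known. There are no transfers.

\paragraph{Delegation.}
A \emph{random delegation rule} $\Psi$ is a lottery over nonempty compact
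sets $D\subset\R$. The agent sees the realized set and takes the point
$a_D(\theta)$ of $D$ nearest to $\theta+b$, the lower one if there are
two.\footnote{Compact sets carry the Hausdorff metric. A limit of nearest
points is a nearest point, so $(D,\theta)\mapsto a_D(\theta)$ is lower
semicontinuous and hence Borel.}

\paragraph{Robust Design.}
An informed principal would lose nothing, so her loss is also her regret.
Every distribution of the state is possible, including each point mass. Her
minimax regret is therefore
\[
V_D=\inf_\Psi\ \sup_{\theta\in[0,1]}\
\E_\Psi\bigl[(a_D(\theta)-\theta)^2\bigr].
\]

\section{Optimal Random Delegation}\label{sec:optimal}

Throughout, let
\[
\eps=\frac b2\,e^{1-1/b},
\qquad
a_0=b-\eps=b\Bigl(1-\frac12e^{1-1/b}\Bigr).
\]

\begin{thm}[\citealp{he2026}]\label{thm:main}
For every $b\in(0,1)$, there is an optimal random delegation rule $\Psi^*$
whose realized sets all have the form
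\[
D=\{a_0\}
\qquad\text{or}\qquad
D=\{a_0\}\cup[\underline a,\bar a]
\quad\text{with } 2b-a_0\le\underline a\le\bar a .
\]
The minimax regret is $V_D=a_0^2<\min\{b^2,1/4\}$, and it equals the minimax
regret $V^*$ over all stochastic incentive-compatible mechanisms.
\end{thm}

We first record how incentive compatibility links the two players' losses.
We use this link once to bound the regret of every mechanism, and once more
to compute the regret of $\Psi^*$.

\subsection{Stochastic Mechanisms}

A \emph{mechanism} is a Borel kernel that assigns to each report
$\theta\in[0,1]$ a lottery $M_\theta$ on $\R$ with finite second moment.
Denote the principal's regret, the agent's loss, and the mean
\emph{shortfall} of the action from the agent's ideal by
\begin{gather*}
R(\theta)=\int(a-\theta)^2\,dM_\theta(a),
\qquad
L(\theta)=\int(a-\theta-b)^2\,dM_\theta(a),\\
g(\theta)=\theta+b-\mu(\theta),
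\qquad\text{where}\quad
\mu(\theta)=\int a\,dM_\theta(a).
\end{gather*}
Expanding the square gives
\begin{equation}\label{eq:regret}
R=L-2bg+b^2 .
\end{equation}
The mechanism is \emph{incentive compatible} if
$L(\theta)\le\int(a-\theta-b)^2\,dM_{\hat\theta}(a)$ for all $\theta$ and
$\hat\theta$. The value $V^*$ is the infimum of $\sup_\theta R(\theta)$ over
such mechanisms.

A delegation rule with finite worst-case regret defines a mechanism, with
$M_\theta$ the law of $a_D(\theta)$. This mechanism is incentive compatible,
because type $\theta$ could have chosen $a_D(\hat\theta)$ from each realized
set. Hence $V^*\le V_D$.

\begin{lem}[Envelope condition]\label{lem:envelope}
In an incentive-compatible mechanism, $L$ is Lipschitz and $L'=2g$ almost
everywhere.
\end{lem}

\subsection{Lower Bound on Regret}

By~\eqref{eq:regret} and Lemma~\ref{lem:envelope}, $R=L-bL'+b^2$ almost
everywhere. An upper bound on regret is therefore a lower bound on the
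growth of $L$. Integrating it from state $0$ to state $1-b$ yields the
following.

\begin{prop}[Lower bound]\label{prop:lower}
Every incentive-compatible mechanism has $\sup_\theta R(\theta)\ge a_0^2$.
\end{prop}

\subsection{Implementation by Two Independent Draws}

\paragraph{The floor.}
Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Let $N$ be the
first index with $U_N\le1/2$, which is finite almost surely. Set
\[
X=\frac{\eps}{U_1U_2\cdots U_N},
\qquad
\underline a=a_0+X .
\]
Then $X\ge2\eps$, so $\underline a\ge2b-a_0$. Let $A(\theta)$ be the agent's
choice from the uncapped set $\{a_0\}\cup[\underline a,\infty)$. His ideal
action lies $\theta+\eps$ above the default, so
\begin{equation}\label{eq:choice}
A(\theta)=
\begin{cases}
a_0,& X\ge2(\theta+\eps),\\
\max\{\underline a,\ \theta+b\},& X<2(\theta+\eps).
\end{cases}
\end{equation}
In particular, $A$ is nondecreasing and $A(0)=a_0$.

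\begin{lem}[Random floor]\label{lem:floor}
$\E[A(\theta)]=a_0+\theta$ for every $\theta\in[0,1]$.
\end{lem}

The agent falls short of his ideal when he keeps the default and overshoots
it when he moves up to the floor. The lemma says that these two effects net
out to the same shortfall $\eps$ in every state.

\paragraph{The cutoff.}
Independently of $X$, draw a state $T\in[0,1-b]$ with
\begin{equation}\label{eq:cutoff}
\Pr(T\le s)=\frac{\eps}{b}\,e^{s/b}
\qquad\text{for }0\le s<1-b .
\end{equation}
The right side increases to $1/2$, and the remaining mass sits at $1-b$.
Delete from the uncapped set all actions above $A(T)$. What remains is
\begin{equation}\label{eq:set}
D=
\begin{cases}
\{a_0\},& X\ge2(T+\eps),\\
\{a_0\}\cup\bigl[\underline a,\ \max\{\underline a,\,T+b\}\bigr],
& X<2(T+\eps).
\end{cases}
\end{equation}
Let $\Psi^*$ be the law of $D$.

The cutoff raises the mean shortfall from $\eps$ to
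$\eps+\E[\max\{\theta-T,0\}]$. By~\eqref{eq:regret} and
Lemma~\ref{lem:envelope}, regret is constant wherever the shortfall grows
exponentially at rate $1/b$. This is what dictates~\eqref{eq:cutoff}.

\begin{prop}[Implementation]\label{prop:upper}
Under $\Psi^*$, regret equals $a_0^2$ on $[0,1-b]$ and is at most $a_0^2$ on
$[1-b,1]$.
\end{prop}

\section{Conclusion}\label{sec:conclusion}

With quadratic losses and a constant bias, the gap and the cap of an optimal
prior-free rule can be designed one at a time. The gap lowers the agent's
expected action by the same amount in every state, and its distribution
depends on the bias only through the scale factor $\eps$. An independent
cutoff then balances regret across states, as it would for an ordinary
random cap.

\appendix

\section{Appendix: Details of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $\phi(\theta)=(\theta+b)^2-L(\theta)$. Since type $\theta'$ does not
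gain by reporting $\theta$,
\[
\phi(\theta')\ge\int\bigl[2(\theta'+b)a-a^2\bigr]\,dM_\theta(a)
=\phi(\theta)+2\mu(\theta)(\theta'-\theta).
\]
Exchanging the two types gives, for $\theta<\theta'$,
\[
2\mu(\theta)\le\frac{\phi(\theta')-\phi(\theta)}{\theta'-\theta}
\le2\mu(\theta').
\]
So $\mu$ is nondecreasing, and hence bounded on $[0,1]$. It follows that
$\phi$ is Lipschitz, with $\phi'=2\mu$ wherever $\mu$ is continuous. Thus
$L$ is Lipschitz and $L'=2(\theta+b)-2\mu=2g$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\sup_\theta R(\theta)=v^2$ with $v\ge0$. Since $0<a_0<b$, we may
assume $v\le b$. By~\eqref{eq:regret} and Lemma~\ref{lem:envelope},
$bL'\ge L+b^2-v^2$ almost everywhere. Therefore
\[
K(\theta)=e^{-\theta/b}\bigl(L(\theta)+b^2-v^2\bigr)
\]
is nondecreasing. At state $0$, Jensen's inequality gives $\mu(0)\le v$ and
then $L(0)\ge(b-\mu(0))^2\ge(b-v)^2$. Type $1-b$ has ideal action $1$ and
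can report $1$, so $L(1-b)\le R(1)\le v^2$. Hence
\begin{equation}\label{eq:chain}
2b(b-v)\le K(0)\le K(1-b)\le b^2e^{1-1/b}=2b\eps ,
\end{equation}
that is, $v\ge b-\eps=a_0$.
\end{proof}

\section{Appendix: Verification of the Random Delegation Rule}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Put $x=\theta+\eps$ and $S(y)=\Pr(X\ge y)$. By~\eqref{eq:choice},
\begin{equation}\label{eq:shortfall}
\theta+b-A(\theta)=2x\,\one\{X\ge2x\}-\int_x^{2x}\one\{X\ge y\}\,dy ,
\end{equation}
since both sides equal $x$ if $X\ge2x$, equal $x-X$ if $x\le X<2x$, and
equal $0$ if $X<x$.

Now condition on $U_1=u$. If $u\le1/2$, then $X=\eps/u$. This is at least
$2x$ exactly when $u\le\eps/(2x)$, a threshold that is at most $1/2$. If
$u>1/2$, then $X=X'/u$, where $X'$ is built in the same way from
$U_2,U_3,\dots$ and so has the law of $X$. Thus
\begin{equation}\label{eq:firststep}
S(2x)=\frac{\eps}{2x}+\int_{1/2}^1S(2xu)\,du
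=\frac1{2x}\Bigl(\eps+\int_x^{2x}S(y)\,dy\Bigr).
\end{equation}
So the right side of~\eqref{eq:shortfall} has expectation $\eps$, and
$\E[A(\theta)]=\theta+b-\eps=a_0+\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
A type $\theta\le T$ still finds $A(\theta)$ in $D$ and chooses it. Type $T$
strictly prefers $A(T)=\max D$ to every other point of $D$, because he
breaks ties downward. So does every higher type, since the gain
$(a'-a)(2\theta+2b-a-a')$ from replacing $a$ by $a'>a$ increases with
$\theta$. Hence
\[
a_D(\theta)=A(\min\{\theta,T\}).
\]
As $T$ is independent of $X$, Lemma~\ref{lem:floor} gives
$\mu(\theta)=a_0+\E[\min\{\theta,T\}]$.

For $\theta\le1-b$, it follows from~\eqref{eq:cutoff} that
\[
g(\theta)=\eps+\int_0^\theta\Pr(T\le s)\,ds=\eps e^{\theta/b}.
\]
Type $0$ always chooses $a_0$, so $L(0)=\eps^2$, and
Lemma~\ref{lem:envelope} gives $L(\theta)=\eps^2+2b\eps(e^{\theta/b}-1)$.
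By~\eqref{eq:regret},
\[
R(\theta)=\eps^2-2b\eps+b^2=a_0^2 .
\]

All types $\theta\in[1-b,1]$ choose the same action $A(T)$. Its mean is
$1-g(1-b)=1-b/2$, the midpoint of that interval. For these types,
\[
R(\theta)=\operatorname{Var}[A(T)]+(1-b/2-\theta)^2\le R(1-b)=a_0^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:lower} and~\ref{prop:upper} give
$a_0^2\le V^*\le V_D\le a_0^2$, and $\Psi^*$ attains this value.
By~\eqref{eq:set} and $X\ge2\eps$, its sets have the stated form. Finally,
$0<a_0<b$, and the inequality $e^z>1+z$ at $z=1-1/b\ne0$ gives
$\eps>b-1/2$, that is, $a_0<1/2$.
\end{proof}

Two further statements of \citet{he2026} can be read off from the proof.

\begin{rmk}[The default and the gap are necessary]
For any optimal rule, $v=a_0$ and~\eqref{eq:chain} holds with equality.
Then $L(0)=(b-\mu(0))^2=(b-a_0)^2$ with $\mu(0)\le a_0$, so type $0$ chooses
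$a_0$ almost surely. Almost every realized set must therefore contain $a_0$
and omit $(a_0,2b-a_0)$, whose points he strictly prefers.
\end{rmk}

\begin{rmk}[Tie-breaking]
Under $\Psi^*$, type $\theta$ faces a tie only if $X=2(\theta+\eps)$. This
has probability zero, because each product $U_1\cdots U_n$ is atomless. The
lower bound uses only incentive compatibility. The theorem therefore holds
under every measurable tie-breaking rule.
\end{rmk}

\begin{thebibliography}{99}

\bibitem[Alonso and Matouschek(2008)]{alonso2008}
Alonso, R., and N. Matouschek (2008): ``Optimal Delegation,''
\emph{Review of Economic Studies}, 75, 259--293.

\bibitem[Chamayou(1973)]{chamayou1973}
Chamayou, J.-M.-F. (1973): ``A Probabilistic Approach to a
Differential-Difference Equation Arising in Analytic Number Theory,''
\emph{Mathematics of Computation}, 27, 197--203.

\bibitem[Goltsman et~al.(2009)]{goltsman2009}
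Goltsman, M., J. H\"orner, G. Pavlov, and F. Squintani (2009):
``Mediation, Arbitration and Negotiation,''
\emph{Journal of Economic Theory}, 144, 1397--1420.

\bibitem[He et~al.(2026)]{he2026}
He, W., F. Li, J. Li, T. McGovern, J.~B. Napp, H. Ye, and W. Zheng (2026):
``Delegation without Priors,'' arXiv:2609.35156.

\bibitem[Holmstr\"om(1984)]{holmstrom1984}
Holmstr\"om, B. (1984): ``On the Theory of Delegation,'' in
\emph{Bayesian Models in Economic Theory}, ed.\ M. Boyer and R. Kihlstrom,
North-Holland.

\bibitem[Jia(2026)]{jia2026}
Jia, Z. (2026): ``Random Cap: Optimal Informationally Robust Delegation,''
arXiv:2608.19846.

\bibitem[Kov\'a\v{c} and Mylovanov(2009)]{kovac2009}
Kov\'a\v{c}, E., and T. Mylovanov (2009): ``Stochastic Mechanisms in
Settings without Monetary Transfers: The Regular Case,''
\emph{Journal of Economic Theory}, 144, 1373--1395.

\bibitem[McGovern et~al.(2026)]{mcgovern2026}
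McGovern, T., J.~B. Napp, and W. Zheng (2026): ``Prior-Free Delegation,''
arXiv:2609.31529.

\bibitem[Melumad and Shibano(1991)]{melumad1991}
Melumad, N.~D., and T. Shibano (1991): ``Communication in Settings with No
Transfers,'' \emph{RAND Journal of Economics}, 22, 173--198.

\bibitem[van Leeuwaarden et~al.(2010)]{vanleeuwaarden2010}
van Leeuwaarden, J.~S.~H., A.~H. L\"opker, and A.~J.~E.~M. Janssen (2010):
``Connecting Renewal Age Processes with M/D/1 and M/D/$\infty$ Queues
through Stick Breaking,'' \emph{Stochastic Models}, 26, 141--163.

\end{thebibliography}

\end{document}
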